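# Drrr: Deniable Random Rewards for Blockchain Reporting under Extortion

Claude

*Autonomous unpublished manuscript*

## Abstract

A smart contract that needs an external report must pay *publishers* through *validators*, who decide what reaches the chain. The Prrr protocol of Chen, Ke, Deng and Eyal leaves publishers a positive revenue in one equilibrium of one off-chain game, in which only publishers make offers. A contract cannot choose that game. We ask what share of a fixed budget it can guarantee publishers in *every* equilibrium of *every* bargaining game, including games in which validators commit to ransom demands and pay one another to enforce them.

We determine the answer exactly for contracts with non-negative rewards, non-interactive publishers and no secret state. Suppose reporting lasts $T$ blocks, a cartel produces the first block and each later one with probability $\alpha<1$, and other validators cannot be bound before their turn. If rewards are publicly computable, nothing can be guaranteed. If a publisher's reward may depend on her own secret, the supremum of guaranteed shares is $s_{T-1}$, where

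$$s_0=0,\qquad s_k=\alpha s_{k-1}+(1-\alpha)e^{s_{k-1}-1}.$$

The loss $1-s_{T-1}$ is asymptotic to $2/((1-\alpha)T)$. Our protocol, *Deniable Random Rewards for Reporting* (*Drrr*), approaches this bound with one report on chain, for any number of publishers. The analysis assumes risk neutrality, common knowledge of which reports exist, ideal commitments and private payouts. It protects every publisher who broadcasts her reports and erases her losing lottery tickets before bargaining begins.

## 1. Introduction

Rollups, bridges and lending markets act only when someone delivers a report to their contract. Chen, Ke, Deng and Eyal [1] call the task of paying for such reports the *reporting problem*. They show that when a contract treats all reports alike, publishers bid their whole reward away to the validator. Their protocol, Prrr, gives each report a random value and pays the best report its lead over the runner-up.

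Prrr, like much previous work (§2), is analyzed in a fixed off-chain game: publishers post bribes and the validator responds. But it is the validator who controls the scarce resource, and smart contracts let her commit to threats. She can announce that she will include a report only if its owner hands over the reward. She can also escrow funds that pay later validators to exclude anyone who declines. Publishers who expect this have no reason to generate reports.

We therefore model (§3) reporting without fixing the off-chain game. Any player may make offers, threats or binding contracts. We require only that each player can refuse to deal, that validators outside a standing cartel arrive at their turn, and that secrets are disclosed only by their holders. A protocol *guarantees share $s$* if, in every equilibrium of every such game, a compliant publisher with a fraction $f$ of the reports expects at least a fraction $sf$ of the budget.

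We first show (§4) that no protocol with publicly computable rewards guarantees a positive share, however asymmetric or slow it is. Prrr has a zero-revenue equilibrium even in its own game. We then bound all protocols in our model, including those with secret rewards, by $s_{T-1}$, where

$$s_0=0,\qquad s_k=\alpha s_{k-1}+(1-\alpha)e^{s_{k-1}-1}. \tag{1}$$

Our protocol, Drrr (§5), approaches this bound. A public lottery picks the winning report, and a private lottery sets the size of its reward. The winner can prove that her reward is large, but not that it is small. Occasionally it is zero, and then she will pay no ransom. An extortionist must therefore either carry out a costly threat against her or let every winner pose as her.

Drrr induces a game of incomplete information (§6). We prove (§7) that, when the winner is compliant, all Nash equilibria of all bargaining games put her report in the first block and give everyone exactly the prescribed expected revenue. Only the payment waits $T$ blocks.

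With distinct validators ($\alpha=0$, as in [1]), the optimal share is $1/e$ for two blocks, about $83\%$ for ten, and above $95\%$ for forty. In comparison, Prrr gives publishers less than half of its payout even in its intended equilibrium. With its logarithmic value function and $N$ reports, their fraction is $O(1/\log N)$.

Drrr gives up one feature of Prrr. Deviations *before* bargaining, such as using several identities, can be profitable. We bound the gain by a fraction of the deviator's revenue that vanishes as $T$ grows, and show that some gain is unavoidable when total revenue does not depend on the number of reports.

Our contributions are: (1) a model of reporting under arbitrary bargaining; (2) an impossibility for transparent rewards; (3) the bound $s_{T-1}$ for all protocols in the model; (4) Drrr, which approaches that bound; and (5) a proof that, for a compliant winner, Drrr's expected payoffs depend on neither the bargaining game nor the equilibrium.

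## 2. Related Work

We take the reporting problem and the random ranking of reports from Chen et al. [1]. Mouallem et al. [2] maximize the cost of suppressing an alert when a fixed set of nodes posts deposits. Their sequential protocol offers larger rewards in later slots.

Fox, Pai and Resnick [3] observe that censorship costs add up over successive proposers, and Berger et al. [4] use this effect to size challenge periods. MAD-HTLC [5] deters bribery by letting miners take contested funds. Drrr's increasing tips and its last step use these ideas. By Theorem 1, such public incentives alone do not stop extortion.

Landis and Schwartzbach [6] study commitment through smart contracts. Ganesh, Thomas and Weinberg [7] identify off-chain ransom demands by block producers as a threat to fee mechanisms. There, users' private values are given. Here the designer creates them.

Creating private information to obstruct side deals is an idea from economics. Ortner and Chassang [8] give a monitor a privately known random wage, and von Negenborn and Pollrich [9] create adverse selection between colluders. Stapenhurst and Clausen [10] use synthetic asymmetric information to block bribes under any negotiation procedure. These works deter collusion against a principal. Our goal is to deliver a budget to an open population through a sequence of gatekeepers.

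The closest quantitative result is by Condorelli and Szentes [11]. A buyer who chooses the distribution of her value in $[0,1]$ before facing a monopolist keeps at most $1/e$, and attains this with an equal-revenue distribution. That constant is our $s_1$ for $\alpha=0$, and each layer of Drrr's reward uses their distribution. Our upper bound averages over prices in the manner of Bergemann and Schlag [12]. To our knowledge, the optimal share against a sequence of gatekeepers was not previously known.

Our equilibrium proof adapts Myerson's accounting of information rents [13]. Hiding behind a rare unyielding type echoes reputation models [14], although our unyielding type is rational. Deniability is the principle behind receipt-free voting [15], and we rely on private payments as in Zerocash [16].

## 3. The Reporting Problem with Bargaining

We describe the participants (§3.1), the timeline (§3.2), protocols (§3.3), bargaining (§3.4), and our goal (§3.5).

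### 3.1. Participants

Publishers generate reports, which are rate-limited by work or stake and bound to their owners, as in [1]. The contract knows no bound on their number.

The reporting window has $T$ steps with one block each. A *cartel* $V$, which acts as one player and may own reports, produces block 1. At the start of each later step, an independent coin assigns the block to $V$ with probability $\alpha\in[0,1)$. Otherwise it goes to a *fresh* validator, who produces no other block in the window. The contract cannot tell the two apart.

All participants are risk-neutral and have unlimited funds. Cryptography is ideal: commitments reveal nothing and proofs are perfectly sound.

### 3.2. System Progress

Publishers first generate and broadcast reports. Then comes the *draw*: an unbiased beacon value $Q$ is announced, and publishers erase whatever the protocol tells them to erase. We call the private state that a publisher retains her *secret*.

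No reports are generated after the draw. It is then common knowledge which reports exist and what public values they have, although a withheld report can be used only with its owner's consent. Bargaining and the $T$ steps follow.

A publisher is *compliant* if she is not a validator, follows the protocol up to and including erasure, and enters no agreement before then. Afterwards she is fully strategic.

### 3.3. Reporting Protocol

A protocol specifies how publishers independently sample their private state, an *inclusion rule* for validators, and rewards. It requires no messages from publishers during the window. Each step may use a new independent random string, which we treat as public at that step. A *history* consists of $Q$, these strings and the blocks.

Rewards are non-negative and have the following form.

- The reward for producing a block is a function of the history.
- A publisher's reward is a function of the history and her own secret. It is zero if no block was built using her reports.

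The protocol is *transparent* if no reward depends on a secret. It has *budget 1* if the rewards always sum to at most 1. We place no limit on the number of reports in a block. For a given population, secrets, strings and blocks range over finite sets.

We take the inclusion rule to be self-enforcing without side payments. That is, after any history, a fresh validator maximizes her expected reward by following the rule if all later blocks follow it. Backward induction provides such a rule for every contract.

### 3.4. Bargaining

**Definition 1 (Bargaining Game).** A *bargaining game* starts after erasure and is played by the publishers, the validators and finitely many third parties. It determines the $T$ blocks and side payments, which are integrable and whose net receipts sum to at most zero. A player's revenue is her reward plus her net receipts. The game satisfies three conditions.

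- *Refusal.* Every player has a strategy under which she pays nothing and her blocks, if any, follow the inclusion rule. All broadcast reports are available to her.
- *Late arrival.* A fresh validator makes no move before her step.
- *Privacy.* A secret affects blocks and payments only through its holder's moves. These moves may include presenting any proof she can compute from it.

Auctions, ultimatums, mediators and contracts contingent on future blocks all fit this definition. So does the bribery game of [1] once reports are published.

### 3.5. Goal

**Definition 2 (Guaranteed Share).** A protocol *guarantees share $s$* if the following holds for every population, every bargaining game and every Nash equilibrium. A compliant publisher who holds $N_j$ of the $N$ reports has expected revenue at least $sN_j/N$, whether or not the others comply.

The game and the equilibrium may depend on everything that is public when bargaining starts. The expectation includes the draw. This definition is a worst-case counterpart of the decentralization and fairness goals of [1]. We also want their other two goals: few reports on chain, and a report in the first block.

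## 4. Impossibility under Bargaining

We show that transparent protocols guarantee nothing (§4.1), and then bound the guarantee of every protocol (§4.2).

### 4.1. Transparent Design

Recall that Prrr pays in total at most the value of the first report in the block, and pays no publisher other than that report's owner.

**Observation 1.** *With at least two publishers, Prrr's own game has a subgame-perfect equilibrium in which every publisher earns zero.*

*Proof.* In each step, every publisher publishes all her reports. For each block that starts with her report, she offers the bribe that raises the validator's revenue to the largest value in that block. Let $Y$ be the largest published value. The prescribed block earns the validator $Y$, which is optimal, and leaves the winner zero.

If one publisher deviates, the validator can still earn $Y$: she starts the block with another publisher's report and includes the top report. A block that starts with the deviator's report attracts no other bribes, so it gives the deviator and the validator at most $Y$ together. Any other block gives the deviator no reward. Hence she earns at most zero in every step. ∎

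This equilibrium relies on losers offering bribes that they would not want to pay. The attacks below use commitment instead.

Their tool is a *buy-out*. The cartel asks a fresh validator to produce a specified block and to hand over its reward. In return it pays her what she would expect if she and all later validators followed the inclusion rule. If she declines, the cartel makes no more buy-outs and follows the rule from then on. Since the rule is self-enforcing, accepting is a best response.

**Theorem 1.** *For every transparent protocol, every $T$ and $\alpha$, and every population of compliant publishers, some bargaining game has a subgame-perfect equilibrium in which all publishers have zero expected revenue.*

Intuitively, a threat that is never carried out costs nothing, however many validators it would have to buy.

*Proof.* Let $y_j$ be publisher $j$'s expected reward when the inclusion rule is followed. By transparency, $y_j$ is public. Let $V$ choose between refusal and the following commitment. If every publisher $j$ agrees to pay $y_j$, she collects these payments and follows the rule. Otherwise she collects nothing and keeps all $T$ blocks empty, using buy-outs.

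Each publisher expects zero either way, so agreeing is a best response. The commitment then earns $V$ an additional $\sum_j y_j\ge0$. ∎

### 4.2. Arbitrary Design

**Theorem 2.** *No protocol with budget 1 guarantees a share larger than $s_{T-1}$.*

We let $V$ own a negligible fraction of the reports that still suffices to draw almost as much from the contract as all reports together. She then demands a ransom from the owner of the rest, and chooses how long a delay to threaten. Longer delays extract more but cost more to carry out. We average over her options with weights that cancel all validator rewards chosen by the protocol.

*Proof.* (i) **Population.** Fix an integer $M\ge2$, and let publishers $P_1,\dots,P_M$ generate $M,M^2,\dots,M^M$ reports according to the protocol. A *plan* chooses each block from the history so far and the current string.

For $0\le i\le M$, let $W_i$ be the largest expected total reward of a plan that uses only the reports of $P_1,\dots,P_i$, given $Q$ and those publishers' reports and secrets. Then $0\le W_0\le\dots\le W_M\le1$. Hence some $i$ has $\mathbb E[W_i-W_{i-1}]\le1/M$.

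Keep only the first $i$ publishers. The publisher $P=P_i$ is compliant and holds at least a fraction $1-1/M$ of the reports. The cartel owns the others and publishes their reports and secrets.

Condition on all public information. Then $W=W_{i-1}$ is a constant, and $\Delta=W_i-W\ge0$ is a function of $P$'s secret. Let $\delta$ be the conditional expectation of $\Delta$.

(ii) **Executions.** For $1\le k\le T+1$, define execution $E_k$ as follows. Blocks $1,\dots,k-1$ follow a plan that attains $W$, with $V$ buying out the fresh validators. The remaining blocks follow the inclusion rule.

Let $b_k$ be $V$'s expected revenue in $E_k$. Let $y_k$ be $P$'s expected reward in $E_k$ given her secret, so $y_{T+1}=0$. For $2\le k\le T$, let $m_k$ be the expected reward for block $k$ in $E_k$. Neither $b_k$ nor $m_k$ depends on $P$'s secret.

For $j<k$, executions $E_j$ and $E_k$ agree before block $j$. So the expected buy-out payment at step $j\ge2$ of $E_k$ is $(1-\alpha)m_j$. Since $V$ produces block $k$ with probability $\alpha$, for $2\le k\le T$ we have

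$$b_k\ge\alpha m_k-(1-\alpha)\sum_{j=2}^{k-1}m_j,\qquad y_k\le W+\Delta-m_k. \tag{2}$$

The second inequality holds because $E_k$ is a plan, so its expected total reward is at most $W_i$. In $E_{T+1}$ the cartel collects all rewards, so

$$b_{T+1}=W-(1-\alpha)\sum_{j=2}^{T}m_j. \tag{3}$$

Let $w=\max_k(y_k+b_k)$. Fresh validators have non-negative revenue, so $w\le W+\Delta$.

(iii) **The game.** The cartel either refuses to bargain, which yields $E_1$, or commits to a price $\pi$ and a threatened execution. If $P$ rejects, the threat is carried out. If $P$ accepts, she names any execution $E_j$ and pays $\pi-b_j$, and $V$ carries out $E_j$. Acceptance therefore gives $V$ revenue $\pi$ and gives $P$ revenue $w-\pi$.

Let $P$ accept when indifferent. She has finitely many possible secrets, so $V$ has an optimal choice, and this defines an equilibrium. Let $R$ be $V$'s expected revenue in it. Given the secret, the two expected revenues sum to at most $w$. So $P$ expects at most $\mathbb E[w]-R$.

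(iv) **Bounding $\mathbb E[w]-R$.** We claim that

$$\mathbb E[w]-R\le s_{T-1}W+2\delta. \tag{4}$$

If $T=1$, a prohibitive price gives $R\ge b_2=W$, and (4) follows. Assume $T\ge2$.

By (2), $m_T\le W+\Delta$ for every secret, so $m_T\le W+\delta$. Then (3) gives

$$b_{T+1}\ge\alpha W-(1-\alpha)\sum_{j=2}^{T-1}m_j-\delta.$$

Call $E_k$ *threat $k$* for $2\le k\le T-1$, and call $E_{T+1}$ *threat $T$*. Now redefine $m_T=W$, and put $A_k=m_2+\dots+m_k$ with $A_1=0$. For every $2\le k\le T$, threat $k$ gives $P$ at most $W+\Delta-m_k$ and gives $V$ at least

$$\beta_k=\alpha A_k-A_{k-1}-\delta.$$

For $g\in(0,1]$, let $u(g)$ be the largest $u$ with $\Pr[w-\Delta\ge u]\ge g$. Then $u(g)\le W$ and $\int_0^1u(g)\,dg=\mathbb E[w]-\delta$.

Consider the price $\pi=u(g)-W+m_k$ with threat $k$. The publisher accepts whenever $w-\Delta\ge u(g)$, hence with probability at least $g$. If $\pi\ge\beta_k$, this shows that $R\ge g\pi+(1-g)\beta_k$. If $\pi<\beta_k$, the same inequality holds because a prohibitive price earns at least $\beta_k$. Rearranging, and using $\beta_k-m_k\le-(1-\alpha)A_k$, we obtain

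$$u(g)\le W-(1-\alpha)A_k+\frac{R+\delta+A_{k-1}-\alpha A_k}{g}. \tag{5}$$

Set $g_k=e^{s_{k-1}-1}$ for $1\le k\le T-1$, and set $g_T=1$. The sequence (1) increases and stays below 1, so $1/e=g_1<\dots<g_T$. Let $d_k=\ln(g_k/g_{k-1})$, so that $\sum_{k=2}^Td_k=1$. Integrate the bound $u\le W$ over $(0,g_1]$, and integrate (5) over $(g_{k-1},g_k]$ for each $k$. This gives

$$\mathbb E[w]-\delta\le W+R+\delta+\sum_{k=2}^T\big(d_kA_{k-1}-h_kA_k\big),$$

where $h_k=(1-\alpha)(g_k-g_{k-1})+\alpha d_k$. By (1),

$$(d_k,h_k)=\begin{cases}(s_{k-1}-s_{k-2},\ s_k-s_{k-1})&\text{if }k<T,\\ (1-s_{T-2},\ 1-s_{T-1})&\text{if }k=T.\end{cases}$$

The sum therefore telescopes to $-(1-s_{T-1})(A_T-A_{T-1})=-(1-s_{T-1})W$. This proves (4).

(v) **Conclusion.** Averaging (4) over the public information, $P$ expects at most $s_{T-1}+2/M$. A guaranteed share $s$ must thus satisfy $s(1-1/M)\le s_{T-1}+2/M$. Let $M\to\infty$. ∎

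The proof uses the budget only through $\mathbb E[W_M]\le1$. It therefore also covers protocols with large jackpots, provided no plan draws more than 1 in expectation.

## 5. Deniable Random Rewards for Reporting

We give the intuition (§5.1), the protocol (§5.2), two conditions on its parameters (§5.3), and two schedules that satisfy them (§5.4). We assume $T\ge2$.

### 5.1. Design Intuition

Drrr splits the winner's reward into $T-1$ *layers*. She receives layer $k$ if her report is on chain by step $k$. Each step of delay thus takes one layer from her.

Delay also costs the cartel. The validator who includes the winning report at step $k$ earns a tip $t_k$. To postpone inclusion from step $k$ to step $k+1$, the cartel must forgo or buy out $t_k$, and it recovers $t_{k+1}$ only with probability $\alpha$. Its net cost is

$$c_k=t_k-\alpha t_{k+1}.$$

We make the size of layer $k$ private, and spread its distribution so that no ransom for that layer covers the risk of paying $c_k$. One secret determines all layers, so demanding a ransom for several layers together does not reduce the cartel's uncertainty.

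Finally, the last tip is the whole budget. Excluding the best report altogether, so that another report wins, then leaves nothing after a fresh last validator is bought out.

### 5.2. The Drrr Protocol

The parameters are a number of tickets $L$, a probability $q\in(0,1)$, tips $0<t_1\le\dots\le t_T=1$, and non-decreasing layer functions $\lambda_1,\dots,\lambda_{T-1}$ on $\{0,\dots,L\}$ with $\lambda_k(0)=0$. Write

$$r_k(\ell)=\sum_{i=k}^{T-1}\lambda_i(\ell).$$

**Report publication.** Each publisher samples a sequence of $L$ secret *tickets*. She binds commitments to them into all her reports and broadcasts the reports.

**The draw.** The beacon $Q$ ranks the reports in a uniformly random order. It also makes each ticket *succeed* independently with probability $q$, in a way that only the ticket's holder can evaluate.

A publisher's *level* $Z\in\{0,\dots,L\}$ is the length of her initial run of successful tickets, so $\Pr[Z\ge\ell]=q^\ell$. She keeps her first $Z$ tickets and erases the others.

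**Report inclusion.** The validator includes the best-ranked available report if it outranks every report already on chain. Otherwise she includes none.

**Report processing.** The contract acts on the first valid report immediately. After step $T$, it takes the best-ranked report on chain and the first step $k$ in which that report appeared. It pays $t_k$ to the producer of block $k$. The report's owner can privately collect $r_k(\ell)$ by using $\ell$ initial successful tickets, so her reward is $r_k(Z)$.

The contract releases $r_k(L)$ regardless of the level, and the uncollected part is lost. Its balance therefore reveals nothing.

When everyone follows the protocol, one report is included, in block 1. A publisher with $N_j$ of the $N$ reports expects $\mu N_j/N$, where

$$\mu=\mathbb E[r_1(Z)].$$

### 5.3. Conditions for Incentive Compatibility

**Property 1 (Solvency).** For all $k<T$, $\lambda_k(L)\le t_{k+1}-t_k$.

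Solvency gives $t_k+r_k(L)\le1$, so the protocol has budget 1. The second property has a parameter $\eta\in(0,1]$, the probability with which we rely on a publisher to erase. For compliant publishers, $\eta=1$ suffices.

**Property 2 (Ransom Resistance).** For all $k<T$ we have $c_k>0$, and for all $\ell<L$,

$$q\big(\lambda_k(\ell+1)-\lambda_k(\ell)\big)<\eta(1-q)\big(c_k+\lambda_k(\ell)\big).$$

The left side is the gain from raising the ransom for layer $k$ by one level. The right side is the loss on publishers who then stop paying and cannot prove their level.

### 5.4. Reward Schedule Instantiation

Given $a>1$ and $\gamma_1,\dots,\gamma_{T-1}\in(0,1)$, set

$$t_k=\big(\alpha+(1-\alpha)\gamma_k\big)t_{k+1},\qquad \lambda_k(\ell)=c_k\big(\min\{a^\ell,1/\gamma_k\}-1\big). \tag{6}$$

Appendix B shows that both properties hold whenever $q(a-1)<\eta(1-q)$, and proves the following two claims.

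**Graded schedule.** Take $\eta=1$, $q=e^{-1/L}$, $a=1+1/L$ and $\gamma_k=e^{s_{k-1}-1}$. Then $\mu\to s_{T-1}$ as $L\to\infty$.

**Single-ticket schedule.** Take any $\eta$, and suppose that

$$\varepsilon=\frac{2\ln T}{(1-\alpha)\,\eta\,(T-1)}<1.$$

With $L=1$, $q=1-\varepsilon$, $a=1+\eta\varepsilon$ and $\gamma_k=1/a$, we have $\mu\ge1-\varepsilon-1/T$.

## 6. Game

Fix the reports and their ranking, and call the owner of the best report the *winner*. Fix any bargaining game. Let $\tau$ be the first step whose block contains the best report, with $\tau=T+1$ if there is none.

We say that the winner is *$\eta$-compliant* if she is compliant except that she erases only with some probability of at least $\eta$, privately and independently of her level. Her type consists of her level and whether she erased.

Because tickets are ideal, her type is independent of everything the other players know. A winner who erased at level $\ell$ holds $\ell$ successful tickets and nothing else. Any winner with level at least $\ell$ can reach this state by setting tickets aside. By the Privacy condition, the game cannot distinguish the two.

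**Observation 2 (Deniability).** *A winner with level at least $\ell$, whether or not she erased, can play the strategy of a winner who erased at level $\ell$. Doing so induces the same distribution of blocks and side payments.*

This is the only fact about tickets, beyond the distribution of levels, that our proofs use.

## 7. Incentive Compatibility of Drrr

We derive two bounds from the players' best responses (§7.1), combine them to determine all equilibrium payoffs (§7.2), and consider deviations before bargaining (§7.3).

### 7.1. Best Response

Assume Solvency and an $\eta$-compliant winner. Fix a Nash equilibrium, and let $U$ be the winner's expected revenue. Sums over $k$ range from 1 to $T-1$. Define

$$D=\sum_k\mathbb E\Big[\mathbf 1\{\tau>k\}\big(c_k+\lambda_k(Z)\big)\Big].$$

**Lemma 1.** $U\le\mu-D$.

Intuitively, every fresh validator who sees the best report still pending must be given at least her tip. Delay therefore reduces what is left for the winner.

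*Proof.* The total reward is at most

$$t_1+r_1(Z)+\sum_k\mathbf 1\{\tau>k\}\big(t_{k+1}-t_k-\lambda_k(Z)\big). \tag{7}$$

Indeed, for $\tau\le T$ this equals $t_\tau+r_\tau(Z)$, and for $\tau=T+1$ it equals the budget 1. Side payments sum to at most zero, so (7) also bounds the sum of all revenues.

In equilibrium, each player expects at least what refusal would give her.

- By refusing, $V$ includes the best report in block 1. So she expects at least $t_1$.
- By refusing, the fresh validator of step $k+1$ earns $t_{k+1}$ whenever the step is hers and $\tau>k$. By late arrival, her strategy does not affect this event. So she expects at least $(1-\alpha)t_{k+1}\Pr[\tau>k]$.
- Every other player expects at least zero.

Subtract these bounds from the expectation of (7), and use $t_{k+1}-t_k-(1-\alpha)t_{k+1}=-c_k$. ∎

Let $U(\ell)$ be the expected revenue of a winner who erased at level $\ell$, and let $x_k(\ell)$ be the probability of $\tau>k$ given that type. Write $\lambda_k'(\ell)=\lambda_k(\ell+1)-\lambda_k(\ell)$.

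**Lemma 2.** *Every type with level $\ell$ and positive probability expects at least*

$$r_1(\ell)-\sum_k\sum_{i<\ell}x_k(i)\lambda_k'(i).$$

Intuitively, the other players can take money from a high level only by delaying the levels below it.

*Proof.* Refusal gives $U(0)\ge0$. By Observation 2, a winner at level $i+1$ can imitate one who erased at level $i$. She then faces the same blocks and payments, but collects an additional $\lambda_k'(i)$ for each $k\ge\tau$. If another of her reports wins instead, her higher level does not reduce her reward. Imitation is not profitable in equilibrium, so

$$U(i+1)\ge U(i)+\sum_k\big(1-x_k(i)\big)\lambda_k'(i).$$

Summing over $i<\ell$ gives the bound for $U(\ell)$. A winner at level $\ell$ who did not erase can imitate one who did, so she expects at least $U(\ell)$. ∎

### 7.2. Drrr Equilibria

**Theorem 3.** *Suppose Drrr satisfies Solvency and Ransom Resistance with parameter $\eta$, and the winner is $\eta$-compliant. Then, in every Nash equilibrium of every bargaining game:*

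1. *the best report is in block 1 with probability 1;*
2. *every type of the winner with level $\ell$ and positive probability expects exactly $r_1(\ell)$; and*
3. *the cartel expects exactly $t_1$, and every other player expects zero.*

*Proof.* Average Lemma 2 over the types, using $\Pr[Z>i]=q^{i+1}$, and compare with Lemma 1. This gives

$$D\le\sum_k\sum_{i<L}q^{i+1}x_k(i)\lambda_k'(i).$$

Ransom Resistance consists of finitely many strict inequalities. So there is a $\theta\in(0,1)$ with $q\lambda_k'(i)\le\theta\eta(1-q)(c_k+\lambda_k(i))$ for all $k$ and all $i<L$. The winner has level $i<L$ and erases with probability at least $\eta q^i(1-q)$. Hence

$$D\le\theta\sum_k\sum_{i<L}\eta q^i(1-q)\,x_k(i)\big(c_k+\lambda_k(i)\big)\le\theta D.$$

Since $D\ge0$, we get $D=0$. Since $c_1>0$, this means that $\tau=1$ with probability 1.

All $x_k(i)$ now vanish. By Lemma 2, each type with level $\ell$ expects at least $r_1(\ell)$. The cartel expects at least $t_1$, and everyone else at least zero. These lower bounds add up to the expected total reward $t_1+\mu$, so all of them are tight. ∎

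Combining the two directions gives our main result.

**Theorem 4.** *In the model of §3, for every $T\ge1$ and $\alpha\in[0,1)$, the supremum of the shares guaranteed by protocols with budget 1 is $s_{T-1}$. For $T\ge2$, Drrr with the graded schedule approaches it as $L\to\infty$. For fixed $\alpha$,*

$$1-s_{T-1}\sim\frac{2}{(1-\alpha)T}\qquad(T\to\infty).$$

*Proof.* Theorem 2 gives the upper bound, which settles $T=1$. Under Drrr, a compliant publisher with $N_j$ reports is the winner with probability $N_j/N$, independently of her level. In that case she expects $\mu$ by Theorem 3. Otherwise refusal gives her at least zero. So Drrr guarantees share $\mu$. The two limits are computed in Appendix B. ∎

Every finite bargaining game has an equilibrium, to which Theorem 3 applies. Equilibria also exist in the bribery game of [1], where $\alpha=0$. With all reports published, it is an equilibrium for publishers to offer no bribes and for validators to best-respond, following the rule when indifferent. The winner then receives her largest possible reward. A loser can earn a reward only by making the last validator forgo a tip of 1, which costs more than any reward.

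### 7.3. Equilibrium Robustness

**Keeping tickets.** The contract cannot verify erasure. However, Theorem 3 shows that a winner who secretly keeps her tickets earns exactly as much as one who erases them. Moreover, the single-ticket schedule has $\mu\to1$ as $T\to\infty$ for every fixed $\eta>0$ and $\alpha<1$. Any known positive rate of erasure and any positive fraction of fresh validators therefore suffice, given a long enough window.

**Collusion and Sybil attacks.** A coalition of publishers may pool its secrets, use several sets of tickets, withhold reports or merge with the cartel. We treat it as one player. Theorem 3 already shows that it cannot harm a compliant winner. Its own gain is also bounded.

**Corollary 1.** *Suppose Drrr satisfies both properties, a coalition holds a fraction $f$ of the reports, and all other publishers are compliant. In every equilibrium of every bargaining game, the coalition expects at most $(1-\mu)f$ more than its prescribed revenue.*

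*Proof.* Let $v=t_1$ if the coalition includes the cartel, and $v=0$ otherwise. Its prescribed revenue is $\mu f+v$. With probability $1-f$ the winner is outside the coalition, and the coalition expects $v$ by Theorem 3. Otherwise it expects at most 1, because all other players expect at least zero. Its total is at most $f+v$. ∎

Such gains cannot be eliminated if total publisher revenue is independent of the number of reports.

**Observation 3.** *Suppose a protocol prescribes the same expected total publisher revenue for one publisher with one report as for two such publishers. If withholding a report is never profitable for a coalition when validators follow the inclusion rule, then the protocol guarantees no positive share.*

*Proof.* Let $y$ and $y'$ be the rewards that the two publishers expect after the draw if only their own report is published. Given $Q$, these are independent and identically distributed. By publishing only the more valuable report, the pair earns $\mathbb E[\max\{y,y'\}]$. This exceeds the prescribed total $\mathbb E[y]$ unless $y$ is a function of $Q$. In that case a lone publisher's expected reward is public, and the ransom of Theorem 1 takes all of it. ∎

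## 8. Conclusion

Public random rewards soften competition among publishers, but they do not protect publishers from a validator who can commit to a threat. Deniable rewards do. In our model, the largest share that can be guaranteed under all bargaining is $s_{T-1}$, and Drrr approaches it with one report on chain.

Our upper bound does not cover deposits, interactive publishers or contracts with secret state. Whether these improve the $1/T$ rate is open, as is the optimal design for risk-averse publishers.

## Appendix A. Practical Considerations of Drrr

Our theorems concern ideal tickets and payouts. We sketch an implementation, but do not prove its computational security.

A ticket is a random string $z$, and its commitment is a hash of $z$. It succeeds if $H(z\,\|\,Q)<q$, for an independent hash $H$ with values in $[0,1)$. Reports are ranked by hashing them with $Q$.

At settlement, the contract creates $L$ notes in a shielded pool [16]. Note $\ell$ is worth $r_k(\ell)-r_k(\ell-1)$. Spending it requires a zero-knowledge proof that the first $\ell$ committed tickets succeeded, and a nullifier derived from ticket $\ell$. Notes have no deadline. Their spends must be indistinguishable from other traffic in the pool, and must eventually be included.

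If side payments can depend only on the blocks of the window, as with the bribes of [1], no shielded pool is needed. The winner can simply reveal her successful tickets afterwards.

The order of events also matters. A cartel that can bind a publisher before she learns her level can charge her expected reward, as in Theorem 1. This is why compliance excludes earlier agreements.

## Appendix B. Analysis of Reward Schedules

**Both properties.** Under (6), $c_k=(1-\alpha)\gamma_kt_{k+1}>0$. Solvency holds because

$$\lambda_k(L)\le c_k(1/\gamma_k-1)=(1-\alpha)(1-\gamma_k)t_{k+1}=t_{k+1}-t_k.$$

The quantity $c_k+\lambda_k(\ell)=c_k\min\{a^\ell,1/\gamma_k\}$ grows by a factor of at most $a$ per level. So $\lambda_k(\ell+1)-\lambda_k(\ell)\le(a-1)(c_k+\lambda_k(\ell))$, and Ransom Resistance follows from $q(a-1)<\eta(1-q)$.

**Graded schedule.** With $\eta=1$ the condition reads $qa<1$, which holds because $1+1/L<e^{1/L}$.

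Let $X$ be exponential with mean 1. Then $Z$ is distributed as $\min\{L,\lfloor LX\rfloor\}$, and under this coupling $a^Z\to e^{\min\{1,X\}}$ as $L\to\infty$. Since $1/\gamma_k\le e$, bounded convergence gives

$$\mathbb E[\lambda_k(Z)]\to c_k\big(\mathbb E[\min\{e^X,1/\gamma_k\}]-1\big)=c_k\ln(1/\gamma_k)=c_k(1-s_{k-1}).$$

By (1) and (6),

$$s_kt_{k+1}-s_{k-1}t_k=(1-\alpha)\gamma_kt_{k+1}(1-s_{k-1})=c_k(1-s_{k-1}).$$

Summing over $k$ gives $\mu\to s_{T-1}t_T-s_0t_1=s_{T-1}$.

**Single-ticket schedule.** Here $q(a-1)=(1-\varepsilon)\eta\varepsilon<\eta(1-q)$. Also $\lambda_k(1)=t_{k+1}-t_k$, so $\mu=(1-\varepsilon)(1-t_1)$. Since $1-1/a\ge\eta\varepsilon/2$,

$$t_1=\big(1-(1-\alpha)(1-1/a)\big)^{T-1}\le e^{-(1-\alpha)\eta\varepsilon(T-1)/2}=1/T.$$

Hence $\mu\ge1-\varepsilon-1/T$.

**The rate.** Let $\xi_k=1-s_k$. Then $\xi_0=1$ and

$$\xi_{k+1}=\xi_k-(1-\alpha)\big(e^{-\xi_k}-1+\xi_k\big).$$

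The sequence is positive and decreases to the only fixed point, zero. Since $e^{-\xi}-1+\xi=\xi^2/2+O(\xi^3)$, we have $1/\xi_{k+1}-1/\xi_k\to(1-\alpha)/2$. Therefore $\xi_k\sim2/((1-\alpha)k)$.

For $\alpha=0$, we have $1/\xi_{k+1}=\tfrac12+\tfrac12\coth(\xi_k/2)\ge\tfrac12+1/\xi_k$. This gives the explicit bound $s_{T-1}\ge1-2/(T+1)$.
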